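# Complete Linkage Is a $(1+o(1))k$-Approximation in Every Metric Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Complete linkage builds a hierarchical clustering by repeatedly merging the two clusters whose union has the smallest diameter. In general metric spaces, the worst-case ratio between the largest diameter of its $k$-clustering and the optimum has only been known to lie between $\Omega(k)$ and $O(k^{\log_2 3})$, where $\log_23\approx1.585$. We close this gap, including the leading constant: the ratio is $k+O(k/\sqrt{\log\log k})$. We also show that the largest diameter is at most an absolute constant times the optimal *sum* of diameters. This improves the ratio against the optimal average diameter from $O(k^{\log_2 3})$ to the tight $\Theta(k)$. Both results hold under every tie-breaking rule. The proof first bounds how long $k^{1+\varepsilon}$ clusters can remain unmerged. It then shows that a worst-case instance has that many clusters somewhat earlier in the run.

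## 1 Introduction

Agglomerative methods are the standard way to compute hierarchical clusterings, and complete linkage is among the most widely used. It is the greedy algorithm for the largest cluster diameter. Its quality is therefore measured by comparing the largest diameter at level $k$ of its hierarchy with that of the best $k$-clustering (Dasgupta and Long, 2005).

In fixed dimension this ratio is bounded by a constant (Großwendt and Röglin, 2017). In general metric spaces its order of growth has remained open. Arutyunova et al. (2024) proved a lower bound of $\Omega(k)$ and an upper bound of $O(k^{\log_2 3})$. Dasgupta and Laber (2024) obtained the same exponent against the smaller benchmark of the optimal *average* diameter. Single linkage has ratio $\Theta(k)$ for the largest diameter, so these bounds left open whether complete linkage is polynomially worse than single linkage on its own objective.

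The exponent $\log_23$ arises from tracking unions of optimal clusters. Two such unions of diameter $D$ can be joined by a merge of height $D$, which doubles the number of optimal clusters involved and may triple the diameter. A linear bound has to avoid a constant-factor loss at each of about $\log k$ scales. We achieve this by counting how many clusters pass through each part of the space. The paper makes four contributions:

- **Counting** (Sections 2–3): two lemmas about the sets of a cover that a cluster meets. With few exceptions, a cluster present at height $t$ meets sets of total diameter more than $t$, and it splits rapidly when the algorithm is run backwards.
- **Many clusters** (Section 4): if $k$ sets of diameter at most $1$ cover the space and more than $k^{1+\varepsilon}$ clusters remain at height $T$, then $T\le(1+o(1))k$.
- **Sum of diameters** (Theorem 5.2): the largest diameter in the $k$-clustering of complete linkage is at most an absolute constant times the optimal sum of diameters.
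- **Tight ratio** (Theorem 5.3): the worst-case ratio for the largest diameter lies between $k$ and $k+O(k/\sqrt{\log\log k})$.

**Related work.** Dasgupta and Long (2005) gave an $\Omega(\log k)$ lower bound for complete linkage, and a different algorithm with ratio $8$ at every level. Arutyunova and Röglin (2022) determine the best ratio that any hierarchy can guarantee. In fixed dimension, Ackermann et al. (2014) proved an $O(\log k)$ bound for complete linkage, which Großwendt and Röglin (2017) improved to $O(1)$. Both analyses study how the algorithm's clusters intersect the optimal ones. The former also halves the number of surplus clusters phase by phase, and Lemma 3.3 refines that idea. The linear lower bound is due to Arutyunova et al. (2024), who also prove the $O(k)$ bound for single linkage. We include a short variant of their doubling construction to fix the leading constant; our contribution is the upper bounds. Dasgupta and Laber (2024) show that single linkage has ratio $\Omega(k^2)$ against the average diameter, so Theorem 5.2 separates the two methods by a factor of order $k$ on that benchmark. Großwendt et al. (2019) study the corresponding question for Ward's method.

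## 2 Clustering Model

### 2.1 Complete Linkage

**Algorithm and objectives.** Let $(P,d)$ be a finite metric space. We write $d(A,A')$ for the smallest distance between two sets, with $d(A,\emptyset):=\infty$, and $\mathrm{Ball}(x,r)$ for a closed ball. Complete linkage starts from singletons and repeatedly merges two clusters $A,A'$ that minimize $\operatorname{diam}(A\cup A')$, breaking ties arbitrarily. This minimum is the *height* of the merge.

For $1\le k<|P|$, let $\mathrm{CL}_k$ be the largest cluster diameter when $k$ clusters remain. Over all partitions of $P$ into $k$ sets, let $\mathrm{OPT}_k$ be the minimum of the largest diameter and $\mathrm{SUM}_k$ the minimum of the sum of diameters. The approximation ratio $\rho(k)$ is the supremum of $\mathrm{CL}_k/\mathrm{OPT}_k$ over all spaces and executions.

**Height as time.** Merge heights never decrease. Let $\mathcal C_t$ be the partition after all merges of height at most $t$. Then:

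- **(H1)** $\mathcal C_s$ refines $\mathcal C_t$ whenever $s\le t$.
- **(H2)** $\operatorname{diam}A\le t$ for every $A\in\mathcal C_t$.
- **(H3)** $\operatorname{diam}(A\cup A')>t$ for all distinct $A,A'\in\mathcal C_t$.

The upper bounds use only these properties. We write $A_t(a)$ for the cluster of $\mathcal C_t$ that contains $a$, and $N(t):=|\mathcal C_t|$. Note that $N(T)>k$ whenever $0\le T<\mathrm{CL}_k$.

### 2.2 Instances and Groups

**Instances.** An *instance* consists of a nonempty finite metric space, partitions $(\mathcal C_t)_{0\le t\le T}$ satisfying (H1)–(H3), and a further partition of $P$ into *groups*. The groups play the role of the optimal clusters. We call $T$ the *horizon* and the members of $\mathcal C_T$ the *final clusters*.

A *block* is a nonempty union of groups, and $\sigma(U)$ is the sum of the diameters of the groups in a block $U$. An instance is *overfull* if it has more final clusters than groups. It is *reduced* if it is overfull and every group meets at least two final clusters.

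**Restrictions.** Choose $t\le T$ and a nonempty subfamily of $\mathcal C_t$. Keep its points, the clusters inside it at times up to $t$, and the nonempty traces of the groups. The result is an instance with horizon $t$, which we call a *restriction*. It has no more groups than before, and no group diameter increases. The following is the usual peeling argument.

**Lemma 2.1 (Peeling).** *Give each group a fixed positive number, its demand, and suppose that $N(T)$ exceeds the total demand. Then there is a restriction with horizon $T$ in which every nonempty set of groups meets more final clusters than its total demand. In particular, every overfull instance has a reduced restriction with the same horizon.*

Let $\lambda_k$ be the smallest $\lambda\ge1$ such that $T\le\lambda\,\sigma(P)$ in every overfull instance with at most $k$ groups. This sequence is non-decreasing, and
$$\mathrm{CL}_k\le\lambda_k\,\mathrm{SUM}_k. \tag{1}$$

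**Lemma 2.2 (Growing a block).** *In a reduced instance, let $U$ be a block with $\operatorname{diam}U\le T$. Then some group $G\not\subseteq U$ satisfies $\operatorname{diam}(U\cup G)\le2\operatorname{diam}U+\operatorname{diam}G$. Consequently, $\lambda_k\le2^{k-1}$.*

We use the last bound only to know that $\lambda_k$ is finite. Appendix A proves both lemmas.

## 3 Counting Clusters with a Fixed Cover

Fix a family of $m$ subsets of $P$, called *cells*, with weights $w(U)\ge\operatorname{diam}U$. The weight of a set of cells is the sum of their weights. In this section we consider only clusters contained in the union of the cells.

The *type* of a cluster is the set of cells it meets. A cluster $A\in\mathcal C_t$ is *settled at time $t$* if $d(a,y)\le t$ for every $a\in A$ and every point $y$ of every cell in its type.

**Lemma 3.1 (Settled clusters).** *(a) At any time, at most one cluster of each type is settled. (b) If $A\in\mathcal C_t$ is not settled, there are a point $a\in A$ and a cell $U$ in the type of $A$ such that $A_{t'}(a)\cap U=\emptyset$ for all $0\le t'\le t-w(U)$.*

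By part (b), going back $w(U)$ units of time removes the cell $U$ from the type. Repeating this step gives the next lemma.

**Lemma 3.2 (Light types).** *At most $3^m$ clusters of $\mathcal C_s$ have a type of weight at most $s$.*

If the cell in part (b) is small, the cluster must have been formed recently. Following two of its parts backwards gives exponential growth.

**Lemma 3.3 (Rewinding).** *Suppose that $m$ cells cover $P$, that $h>0$, and that the cells of diameter greater than $h$ have total diameter at most $W$. For every integer $n\ge0$ with $W+nh\le T$,*
$$N(T-W-nh)\ge2^n\big(N(T)-n3^m\big).$$

Taking the groups as cells in Lemma 3.2 leaves at most $3^k$ clusters at time $\sigma(P)$. To bring this count down to $k$, we need much coarser covers of almost the same total weight. The proofs are in Appendix B.

## 4 Time Bounds with Many Clusters

Define the *mass* of a group by $\mu(G):=1$ if $\operatorname{diam}G\le1$, and $\mu(G):=22\operatorname{diam}G$ otherwise. Extend $\mu$ additively to blocks. When all groups have diameter at most $1$, the mass of a block is its number of groups.

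**Partitions at a given scale.** Let $h,E\ge1$. An *$(h,E)$-partition* is a partition of $P$ into blocks, used as cells with weights $w(U):=\max\{h,\operatorname{diam}U\}$, in which every cell is of one of two kinds:

- An *ordinary* cell contains no group of diameter greater than $h$ and satisfies $w(U)\le\min\{9h,E\mu(U)\}$. Its *core* is the whole cell.
- A *special* cell contains exactly one group of diameter greater than $h$, its *core*, and all its points are within $9h$ of the core.

The groups themselves form a $(1,1)$-partition. Special cells do not occur when all groups have diameter at most $1$. The factor $E$ measures the weight lost by coarsening, and the next lemma shows that it grows very slowly.

**Lemma 4.1 (Coarsening).** *Let $b\ge27000$, and suppose that every group meets more than $30^b$ final clusters. Let $1/b\le\eta\le1/30$, $0<t\le T$ and $E\ge1$. Suppose that for every $s\in[\eta t,t]$ there is an $(h,E)$-partition with $s/b\le h\le\eta s$. Then there is a $(t,e^{29\eta}E)$-partition.*

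The proof grows a region one piece at a time. It follows a cluster until just before the cluster reaches the region, say at time $s$. Lemma 3.2 lets us choose the cluster so that its cells have weight more than $s$. These cells provide the new piece. When they are ordinary, the piece together with one point of the region has diameter at most $(1+O(\eta))s$, because all of it lies near a single cluster at a slightly later time. The same weight thus pays for both the piece and its connection to the region, which avoids the tripling described in Section 1.

**Theorem 4.2 (Many clusters).** *There is an absolute constant $k_0$ with the following property. Let $k\ge k_0$ and $1/\ln\ln k\le\varepsilon\le1$. Every instance with $\mu(P)\le k$ and $N(T)>k^{1+\varepsilon}$ satisfies*
$$T\le k\exp\Big(\frac{500}{\varepsilon\ln\ln k}\Big).$$

Here $b$ is of order $\varepsilon\ln k$. After the first three rounds, each round of coarsening multiplies the scale by $b$ and loses a factor $1+O(1/b)$. Only $O(\ln k/\ln\ln k)$ rounds are needed, so the total loss tends to $1$ for fixed $\varepsilon$. Appendix C contains the proofs.

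## 5 Time Bounds with Few Clusters

### 5.1 Amplifying the Number of Clusters

An overfull instance may have only one more final cluster than it has groups. If it is within a constant factor of the worst case, however, it has polynomially more clusters at an earlier time.

**Lemma 5.1 (Amplification).** *For every $c\in(0,1]$, the following holds for all sufficiently large $k$. Consider a reduced instance with exactly $k$ groups, $\sigma(P)\le k$ and largest group diameter $\Delta$. Put $W:=0$ if $\Delta\le1$ and $W:=288k$ otherwise, and let $\delta:=(\ln\ln k)^{-1/2}$. If $T\ge\max\{c\lambda_kk,\,80\Delta,\,2W\}$, then*
$$N\big((1-\delta)T-W\big)>k^{1+c\delta/20000}.$$

The proof applies the definition of $\lambda_k$ inside small balls. This yields a cover at scale $r$ by $O(\lambda_kk/r)=O(T/(cr))$ sets, so the unknown $\lambda_k$ cancels. For $r$ of order $\lambda_kk/\ln k$, Lemma 3.3 then doubles the number of clusters $\Omega(c\delta\ln k)$ times.

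### 5.2 Approximation Guarantees

**Theorem 5.2 (Sum of diameters).** *The constant $\lambda_\infty:=\sup_k\lambda_k$ is finite. Hence, for every finite metric space, every $k<|P|$ and every execution of complete linkage,*
$$\mathrm{CL}_k\le\lambda_\infty\,\mathrm{SUM}_k .$$

**Theorem 5.3 (Tight ratio).** *There is an absolute constant $C$ such that, for all $k\ge3$,*
$$k\le\rho(k)\le k+\frac{Ck}{\sqrt{\ln\ln k}}.$$
*The lower bound holds under every tie-breaking rule.*

The optimal average diameter is $\mathrm{SUM}_k/k\le\mathrm{OPT}_k$. The two theorems therefore also show that the worst-case ratio against the average diameter is $\Theta(k)$. Both are proved in Appendix D.

## 6 Conclusion

In general metric spaces, complete linkage has approximation ratio $(1+o(1))k$ for the largest diameter, and its largest diameter is within a constant factor of the optimal sum of diameters. These results are asymptotic. Our constants are very large, and the explicit bounds of Dasgupta and Laber (2024) remain numerically better for small $k$. It remains open whether $\rho(k)-k$ is bounded, and what the best constant in Theorem 5.2 is.

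## A Proofs for Section 2

### A.1 Proof of Lemma 2.1

Suppose that a nonempty set of groups meets at most as many final clusters as its total demand. Delete those final clusters. All groups of the set disappear, so $N(T)$ minus the total demand of the remaining groups does not decrease. This difference stays positive, and so the instance stays nonempty. Repeat until no such set is left. The last claim is the case in which every demand is $1$. $\square$

### A.2 Proof of Lemma 2.2

Let $t:=\operatorname{diam}U$. The block $U$ meets two final clusters, and hence two clusters of $\mathcal C_t$. By (H3), these cannot both lie in $U$. One of them therefore contains a point $z\notin U$, and $d(z,U)\le t$ by (H2). The group containing $z$ has the required property.

Start from any group $U_1$ and apply this step repeatedly. By induction, the resulting block $U_j$ has $j$ groups and satisfies
$$\operatorname{diam}U_j\le2^{j-1}\sigma(U_j). \tag{2}$$
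The block $U_{j+1}$ exists whenever $\operatorname{diam}U_j\le T$. If a reduced instance with at most $k$ groups had $T\ge2^{k-1}\sigma(P)$, we would obtain a block with $k+1$ groups. Hence $T<2^{k-1}\sigma(P)$, and Lemma 2.1 extends this bound to all overfull instances. $\square$

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

(a) Suppose that $A,A'\in\mathcal C_t$ have the same type and $A$ is settled. Every point of $A'$ lies in a cell of this type, so it is within $t$ of every point of $A$. With (H2) this gives $\operatorname{diam}(A\cup A')\le t$, and (H3) gives $A=A'$.

(b) Choose $a\in A$, a cell $U$ in the type of $A$, and $y\in U$ with $d(a,y)>t$. If $A_{t'}(a)$ met $U$, then $d(a,y)\le t'+w(U)\le t$, a contradiction. $\square$

### B.2 Proof of Lemma 3.2

Let $A\in\mathcal C_s$ have a type of weight at most $s$. We maintain a subset $X$ of this type and a cluster $A'\subseteq A$ of $\mathcal C_{s-w(X)}$ that meets no cell of $X$. Initially $X=\emptyset$ and $A'=A$.

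If $A'$ is not settled at time $s-w(X)$, take $a$ and $U$ from Lemma 3.1(b). Then $U\notin X$, and $U$ belongs to the type of $A$. Replace $X$ by $X\cup\{U\}$, and replace $A'$ by the cluster of $a$ at the new time $s-w(X)$. This time is nonnegative because $X$ is a subset of the type of $A$. The invariant is preserved.

Since $X$ grows, the process ends at a settled cluster $A'$, whose type $Y$ is disjoint from $X$. The set $X$ determines the time. By Lemma 3.1(a), the pair $(X,Y)$ then determines $A'$, and hence $A$. There are $3^m$ ordered pairs of disjoint sets of cells. $\square$

### B.3 Proof of Lemma 3.3

Put $w(U):=\operatorname{diam}U$, and call a cell *large* if $w(U)>h$. For each final cluster we build a tree of triples $(A,X,i)$. In each triple, $X$ is a set of large cells, $0\le i\le n$, and $A$ is a cluster at time
$$t=T-w(X)-ih\ge T-W-nh$$
that meets no cell of $X$. The root consists of the final cluster, $X=\emptyset$ and $i=0$. Nodes with $i=n$ are leaves.

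Consider a node with $i<n$. If $A$ is settled at time $t$, stop and call the final cluster *exceptional*. Otherwise take $a$ and $U$ from Lemma 3.1(b).

- If $U$ is large, the node has the single child $(A_{t-w(U)}(a),X\cup\{U\},i)$.
- If $U$ is not large, then $A_{t-h}(a)$ misses $U$ and so is a proper subset of $A$. Thus $A$ contains two distinct clusters of $\mathcal C_{t-h}$. They give two children, with the same $X$ and with index $i+1$.

Each step increases $|X|+i$, so the tree is finite.

By Lemma 3.1(a), an exceptional final cluster is determined by $X$, $i$ and the type of $A$ at the node where we stopped. So there are at most $n3^m$ exceptional final clusters. The tree of every other final cluster has $2^n$ leaves. Their clusters are pairwise disjoint, and each contains a cluster of $\mathcal C_{T-W-nh}$. $\square$

## C Proofs for Section 4

### C.1 Properties of Cores

Fix an $(h,E)$-partition. For a nonempty set $\mathcal Y$ of cells, let $Q(\mathcal Y)$ be the union of their cores. Let $D(\mathcal Y)$ be the largest diameter of the core of a special cell in $\mathcal Y$, or $0$ if there is none.

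**Lemma C.1.**

*(a) If a cell meets a set $A$, and $R$ is a union of groups with $d(A,R)>9h$, then the core of the cell is disjoint from $R$.*

*(b) If a cell of $\mathcal Y$ meets a set $A$, then every point of its core is within $9h+D(\mathcal Y)$ of $A$.*

*(c) $E\mu(Q(\mathcal Y))\ge w(\mathcal Y)+3D(\mathcal Y)$.*

*Proof.* An ordinary cell has diameter at most $9h$, which gives (a) and (b) for such cells. If a special cell meets $A$, then its core $G$ satisfies $d(A,G)\le9h$. This gives (b). It also gives (a), because a group that meets $R$ is contained in $R$.

For (c), an ordinary cell has $E\mu(U)\ge w(U)$. A special cell with core $G$ has $\operatorname{diam}G>h\ge1$ and $w(U)\le\operatorname{diam}G+18h\le19\operatorname{diam}G$. Hence $\mu(G)=22\operatorname{diam}G\ge w(U)+3\operatorname{diam}G$. Sum over $\mathcal Y$. $\square$

### C.2 Proof of Lemma 4.1

Every $(h,E)$-partition has $h\ge1$, so the hypothesis implies $\eta t\ge1$. Put $E':=(1+\eta)(1+18\eta)E$.

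We construct disjoint blocks, called *pieces*. Each piece $Q$ has a *length* $\ell(Q)\le E'\mu(Q)$ and is of one of two kinds:

- A *root* satisfies $\ell(Q)\ge\max\{t,\operatorname{diam}Q\}$.
- An *attached* piece has an *anchor* $y$ in an earlier piece, and satisfies $\operatorname{diam}(Q\cup\{y\})\le\ell(Q)$.

First make every group of diameter greater than $t$ a root, with length equal to its diameter. We call these the *initial roots*. All later pieces will have length at most $6t$.

Let $R$ be the union of the current pieces. We show how to add a piece whenever some group $G\not\subseteq R$ has $d(G,R)>4\eta t$ or $\operatorname{diam}G>\eta t$.

*Step 1: a wide group near $R$.* Suppose that $d(G,R)\le4\eta t$ and $\operatorname{diam}G>\eta t\ge1$. Attach $G$ to a nearest point of $R$, with length $5\operatorname{diam}G\le\min\{5t,\mu(G)\}$. In Steps 2 and 3 we may therefore assume that $d(G,R)>4\eta t$.

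*Step 2: many clusters that stay away from $R$ equally long.* Let $s_j:=t(1+\eta)^{-j}$, and let $J$ be the first index with $s_J\le2\eta t$. Then $s_J\ge\eta t$. Bernoulli's inequality gives $J\le\lceil1/(2\eta^2)\rceil$, so $J+1\le\eta^{-2}\le b^2$.

For $a\in G$, let $j(a)$ be the smallest $j\ge0$ such that
$$d\big(A_{s_j}(a),R\big)>9\eta s_j. \tag{3}$$
We have $j(a)\le J$, because $d(A_{s_J}(a),R)>4\eta t-s_J\ge s_J\ge9\eta s_J$.

Choose more than $30^b$ points of $G$ in distinct final clusters. Since $30^b/b^2\ge27^b$, a set $F$ of more than $27^b$ of them share the same index $j$. Put $s:=s_j$. The clusters $A_s(a)$ for $a\in F$ are distinct.

If $j=0$, put $s':=s=t$. If $j>0$, put $s':=s_{j-1}=(1+\eta)s\le t$. In the latter case, the minimality of $j$ gives for each $a\in F$ a point $y_a\in R$ with
$$d\big(y_a,A_{s'}(a)\big)\le9\eta s'. \tag{4}$$

Take an $(h,E)$-partition with $s/b\le h\le\eta s$. Let $\mathcal Z$ be the set of its cells that meet $A_s(a)$ for some $a\in F$. By (3) and Lemma C.1(a), their cores are disjoint from $R$. Since $R$ contains every group of diameter greater than $t$, we also have $D(\mathcal Z)\le t$.

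*Step 3: the new piece.* We distinguish two cases. When $j=0$, the point $y_a$ is omitted from the statements below.

*Case 1: $w(\mathcal Z)\ge3s$.* Put $Q:=Q(\mathcal Z)$ and $D:=D(\mathcal Z)$, and pick any $a\in F$. The cell containing $G$ belongs to $\mathcal Z$, so $\operatorname{diam}G\le\max\{h,D\}\le\eta s+D$. By Lemma C.1(b), (H2) and (4), every point of $Q\cup\{y_a\}$ is within $(1+\eta)(1+9\eta)s+D$ of $G$. Since $\eta\le1/30$,
$$\operatorname{diam}(Q\cup\{y_a\})\le\big(2(1+\eta)(1+9\eta)+\eta\big)s+3D\le3s+3D=:\ell(Q).$$
Then $\ell(Q)\le6t$, and Lemma C.1(c) gives $\ell(Q)\le E\mu(Q)$.

*Case 2: $w(\mathcal Z)<3s$.* Every cell has weight at least $h\ge s/b$. Hence $|\mathcal Z|<3b$, and $3^{|\mathcal Z|}<|F|$. By Lemma 3.2 applied to $\mathcal Z$, some cluster $A_s(a)$ with $a\in F$ has a type $\mathcal Y$ with $w(\mathcal Y)>s$.

Put $Q:=Q(\mathcal Y)$ and $D:=D(\mathcal Y)$. By Lemma C.1(b) and (4), every point of $Q\cup\{y_a\}$ is within $9\eta s'+D$ of the single cluster $A_{s'}(a)$. Therefore
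$$\operatorname{diam}(Q\cup\{y_a\})\le(1+\eta)(1+18\eta)s+2D=:\ell(Q).$$
Again $\ell(Q)\le6t$. Lemma C.1(c) gives $s+3D\le E\mu(Q)$, and so $\ell(Q)\le E'\mu(Q)$.

In both cases $Q$ is a block disjoint from $R$. If $j=0$, then $\ell(Q)\ge s=t$ and we make $Q$ a root. Otherwise we attach it with anchor $y_a$.

Each new piece adds a group to $R$, so the construction ends. At that point every group outside $R$ has diameter at most $\eta t$ and is at distance at most $4\eta t$ from $R$.

*Step 4: cutting the forest.* Define the parent of an attached piece to be the piece containing its anchor. This makes the pieces a rooted forest.

Repeatedly choose a piece whose remaining subtree has total length at least $t$, while the remaining subtree of each of its children has total length less than $t$. Remove that subtree, and call the union of its pieces a *part*. Every root has length at least $t$, so this procedure exhausts the forest.

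Consider a part $V$ with top piece $Q_0$ and total length $\Lambda\ge t$. Moving from any point of an attached piece to its anchor costs at most the length of that piece. Hence every point of $V$ is within $t$ of $Q_0$. Moreover, two points of $V$ can be joined by following anchors up to their lowest common ancestor and crossing that piece once. This uses each piece at most once, so
$$\operatorname{diam}V\le\Lambda\le E'\mu(V).$$

*Step 5: the cells.* Add each group outside $R$ to a part at distance at most $4\eta t$ from it. Each part $V$ becomes a block $U$ whose points are all within $5\eta t$ of $V$. These blocks partition $P$.

If $Q_0$ is an initial root, it is the only group in $U$ of diameter greater than $t$, and all of $U$ is within $t+5\eta t\le9t$ of it. So $U$ is a special cell at scale $t$.

Otherwise $U$ contains no group of diameter greater than $t$, and $\operatorname{diam}V\le6t+2t$. Hence
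$$\max\{t,\operatorname{diam}U\}\le\min\{8t,\Lambda\}+10\eta t\le\min\{9t,(1+10\eta)E'\mu(U)\}.$$
Since $(1+10\eta)E'\le e^{29\eta}E$, the block $U$ is an ordinary cell of a $(t,e^{29\eta}E)$-partition. $\square$

### C.3 Proof of Theorem 4.2

Put $b:=(\varepsilon/4)\ln k$, so that $\ln k/(4\ln\ln k)\le b\le k$ and $30^b\le k^\varepsilon$. Choose $k_0$ so large that, for all $k\ge k_0$ and all permitted $\varepsilon$,
$$k>e^{500},\qquad b\ge27000,\qquad\ln b\ge\tfrac12\ln\ln k,\qquad87b^{-1/3}\le1/\ln\ln k.$$

We may assume that $T>k$. It suffices to treat $T\le k^2$: if $T>k^2$, the result for the restriction to horizon $k^2$ would give $k^2\le e^{500}k$, which is false.

There are at most $\mu(P)\le k$ groups. By Lemma 2.1 with demands $k^\varepsilon$, we may assume that every group meets more than $30^b$ final clusters. This restriction does not increase $\mu(P)$.

Let $\eta_i:=b^{-1/3}$ for $i\le3$ and $\eta_i:=1/b$ for $i\ge4$. All these values lie in $[1/b,1/30]$. Let $E_0:=1$ and $E_i:=e^{29\eta_i}E_{i-1}$. We prove the following claim by induction on $i$:

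> Every $t$ with $b^{2/3}\le t\le\min\{b^i,T\}$ admits a $(t,E_i)$-partition.

The claim is vacuous for $i=0$. For $i\ge1$, it suffices to treat $t>b^{i-1}$. For $s\in[\eta_it,t]$, put
$$h(s):=\begin{cases}1,&s\le b,\\ \max\{b^{2/3},s/b\},&s>b.\end{cases}$$
An $(h(s),E_{i-1})$-partition exists. For $s\le b$, use the groups. For $s>b$, we have $i\ge2$ and $b^{2/3}\le h(s)\le\min\{b^{i-1},T\}$, so the induction hypothesis applies.

Clearly $h(s)\ge s/b$. We also have $h(s)\le\eta_is$:

- If $i\le3$, then $\eta_is\ge\eta_i^2t\ge1$. When $s>b$, also $\eta_is\ge\max\{b^{2/3},s/b\}$.
- If $i\ge4$, then $s>b^2$, and so $h(s)=s/b=\eta_is$.

Lemma 4.1 now gives a $(t,E_i)$-partition, which proves the claim.

Take $t=T$ and $i=\lceil\ln T/\ln b\rceil$, and consider any cell of the resulting partition. An ordinary cell gives $T\le E_i\mu(P)$, and the core of a special cell gives $T<\mu(P)$. In either case $T\le E_ik$, where
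$$\ln E_i\le87b^{-1/3}+\frac{29\ln T}{b\ln b}\le\frac1{\ln\ln k}+\frac{464}{\varepsilon\ln\ln k}\le\frac{500}{\varepsilon\ln\ln k}.\qquad\square$$

## D Proofs for Section 5

### D.1 Proof of Lemma 5.1

Write $\lambda:=\lambda_k$. Throughout, "large $k$" means larger than a threshold that depends only on $c$.

*Step 1: supergroups.* By (2), the blocks $U_1,\dots,U_5$ grown from any group have diameter at most $16\cdot5\Delta\le T$. Hence every group $G$ lies in a block $U(G)$ of six groups with $\operatorname{diam}U(G)\le32\,\sigma(U(G))$.

We select among these blocks as in the Vitali covering lemma. Scan them in order of non-increasing diameter, and keep each block that is disjoint from those already kept. Assign each group $G$ to a kept block $V$ that meets $U(G)$ and has $\operatorname{diam}V\ge\operatorname{diam}U(G)$.

The union of the groups assigned to $V$, if nonempty, is a *supergroup*. Its diameter is at most $3\operatorname{diam}V\le96\,\sigma(V)$. The kept blocks are disjoint, so there are at most $k/6$ supergroups, and their total diameter is at most $96k$.

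*Step 2: peeling.* Give each supergroup $S$ the fixed value $\nu(S):=1+\operatorname{diam}(S)/576$. These values sum to at most $k/3$. Since $N(T)>k$, Lemma 2.1 applies with the supergroups as groups and with demands $3\nu(S)$. From now on we work in the resulting restriction. A lower bound on its cluster count is also a lower bound for the original instance.

Every nonempty set $\mathcal X$ of remaining supergroups has three properties:

- it has at most $\nu(\mathcal X)$ members;
- its total diameter is at most $576\,\nu(\mathcal X)$;
- it meets more than $3\nu(\mathcal X)$ final clusters.

Taking $\mathcal X$ to be all remaining supergroups shows that the restriction is overfull. Hence $T\le576\lambda\,\nu(\mathcal X)$, and
$$N(T)>\frac{3T}{576\lambda}\ge\frac{ck}{192}. \tag{5}$$

*Step 3: growth of balls.* Fix a point $x$, and let $v(r)$ be the sum of $\nu$ over the supergroups that meet $\mathrm{Ball}(x,r)$. We claim that
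$$v(3r)\ge\min\Big\{3v(r),\ \frac r{576\lambda}\Big\}\qquad\text{for }0<r\le T. \tag{6}$$

This is immediate if a supergroup of diameter greater than $r$ meets $\mathrm{Ball}(x,r)$. Otherwise, consider the clusters of $\mathcal C_r$ that meet a supergroup meeting this ball. There are more than $3v(r)$ of them, and all lie in $\mathrm{Ball}(x,3r)$. They form a restriction with horizon $r$, at most $v(3r)$ supergroups, and total supergroup diameter at most $576\,v(3r)$. If $v(3r)<3v(r)$, this restriction is overfull, and so $r\le576\lambda\,v(3r)$. This proves (6).

Since $v\ge1$, the bound
$$v(r)\ge\frac r{1728\lambda} \tag{7}$$
holds for $r\le1728\lambda$. By (6), it passes from $r$ to $3r$ whenever $r\le T$. It therefore holds for all $r\le T$.

*Step 4: a cover by few sets.* Put $r:=1344\lambda k/\ln k$. This is at most $T$ for large $k$, because $T\ge c\lambda k$. Call a supergroup *wide* if its diameter exceeds $r$.

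There are at most $96k/r$ wide supergroups. Their closed $r$-neighborhoods have total diameter at most $3\cdot96k=288k$. If $\Delta\le1$, there are none, since every supergroup then has diameter at most $576\le r$. In both cases the neighborhoods have total diameter at most $W$.

Among the points outside these neighborhoods, choose a maximal set with pairwise distances greater than $3r$. The balls of radius $r$ around the chosen points meet no wide supergroup, so no supergroup meets two of these balls. By (7), at most $(k/3)\cdot1728\lambda/r=576\lambda k/r$ points are chosen.

The balls of radius $3r$ around the chosen points, together with the neighborhoods, cover the space. The number of these sets is
$$m\le\frac{672\lambda k}r=\frac{\ln k}2,$$
and those of diameter greater than $h:=6r$ have total diameter at most $W$.

*Step 5: rewinding.* Let $n:=\lfloor c\delta\ln k/8064\rfloor$. Then $nh\le c\delta\lambda k\le\delta T$. For large $k$ we have $\delta\le1/2$, so $W+nh\le T$.

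Also $n3^m\le k^{0.55}\ln k$, so (5) gives $N(T)-n3^m\ge ck/400$ for large $k$. By Lemma 3.3 and the monotonicity of $N$,
$$N\big((1-\delta)T-W\big)\ge2^n\,\frac{ck}{400}\ge\frac c{800}\,k^{1+c\delta/12000}.$$
Since $\delta\ln k\to\infty$, this exceeds $k^{1+c\delta/20000}$ for large $k$. $\square$

### D.2 Proof of Theorem 5.2

Suppose that the sequence $\lambda_k$ is unbounded. Each term is finite by Lemma 2.2. So there are infinitely many $k$ with $\lambda_k>\lambda_{k-1}$, and $\lambda_k\to\infty$ along them.

For such a $k$, choose an overfull instance with at most $k$ groups and
$$T>\max\{\lambda_{k-1},\lambda_k/2\}\,\sigma(P).$$
Pass to a reduced restriction, which preserves this inequality. By the definition of $\lambda_{k-1}$, it has exactly $k$ groups. Every group has at least two points, so $\sigma(P)>0$. Rescale distances and times so that $\sigma(P)=k$. Then $\Delta\le k$, $\mu(P)\le23k$ and $T>\lambda_kk/2$.

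For large $k$ in our sequence we have $T\ge576k$, so Lemma 5.1 applies with $c=1/2$. With $\varepsilon:=\delta/80000$, it gives
$$N\big((1-\delta)T-W\big)>k^{1+2\varepsilon}\ge(23k)^{1+\varepsilon}$$
for large $k$. Apply Theorem 4.2 at this earlier horizon, with $23k$ in place of $k$. Since $\varepsilon\ln\ln k\to\infty$, its hypotheses hold for large $k$, and it yields
$$(1-\delta)T-288k\le(23+o(1))k.$$
Thus $\lambda_k/2<T/k\le311+o(1)$, which contradicts $\lambda_k\to\infty$. Hence $\lambda_\infty$ is finite, and (1) completes the proof. $\square$

### D.3 Proof of the Upper Bound in Theorem 5.3

Theorem 5.2 gives $\rho(k)\le\lambda_\infty k$, so it suffices to treat large $k$. Rescale so that $\mathrm{OPT}_k=1$, and take the clusters of an optimal solution as groups. If $\mathrm{CL}_k\le k$, there is nothing to prove. Otherwise, let $k<T<\mathrm{CL}_k$.

The instance with horizon $T$ is overfull. Pass to a reduced restriction, and let $k'\le k$ be its number of groups. All groups have diameter at most $1$, so $\sigma(P)\le k'=\mu(P)$. Since $k<T\le\lambda_\infty k'$, we have $k'>k/\lambda_\infty$.

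Put $c:=1/\lambda_\infty$, which is an absolute constant. For large $k$ we have $T\ge\max\{c\lambda_{k'}k',80\}$, so Lemma 5.1 applies with $W=0$. With $\delta:=(\ln\ln k')^{-1/2}$ and $\varepsilon:=c\delta/20000$, it gives $N((1-\delta)T)>(k')^{1+\varepsilon}$. Theorem 4.2 now yields
$$(1-\delta)T\le k'\exp\Big(\frac{500}{\varepsilon\ln\ln k'}\Big)=k'\exp\Big(\frac{10^7\delta}{c}\Big).$$
Since $\delta=O(1/\sqrt{\ln\ln k})$, we obtain $T\le k+O(k/\sqrt{\ln\ln k})$, with an absolute implied constant. Let $T$ increase to $\mathrm{CL}_k$. $\square$

### D.4 Proof of the Lower Bound in Theorem 5.3

The following is a variant of the construction of Arutyunova et al. (2024).

*The space.* Fix $\xi\in(0,1)$, and let $P:=\{0,\dots,k\}\times\{0,1\}^{k-1}$. The *level* $|p|$ of a point is the number of ones in its binary string. For distinct $p,q$, let $u(p,q):=k$ if their first components differ. Otherwise, let $u(p,q)$ be the last position at which their strings differ. With $u(p,p):=0$, the function $u$ is an ultrametric, and $\big||p|-|q|\big|\le u(p,q)$. Define
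$$f(p,q):=\big||p|-|q|\big|+1+\xi,\qquad d(p,q):=\min\{u(p,q),f(p,q)\}.$$
Both $u$ and $f$ satisfy the triangle inequality, and $f(p,z)\le u(p,q)+f(q,z)$. Hence $d$ is a metric. The $k$ level sets have diameter at most $1+\xi$, so $\mathrm{OPT}_k\le1+\xi$.

*The execution.* For $0\le j\le k-1$, let $\mathcal D_j$ be the partition into classes of the relation $u\le j$. The levels in a class form $j+1$ consecutive integers. Any two distinct classes therefore contain points, one from each, whose levels differ by at least $j$.

For $j\le k-2$, each class of $\mathcal D_{j+1}$ is the union of two *sibling* classes of $\mathcal D_j$, and has diameter at most $j+1$. Two classes of $\mathcal D_j$ that are not siblings are at $u$-distance at least $j+2$, so their union has diameter at least $j+1+\xi$. Starting from $\mathcal D_j$, complete linkage must therefore merge all sibling pairs before it makes any other merge.

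By induction, every execution reaches $\mathcal D_{k-1}$. This partition has $k+1$ classes, and the union of any two has diameter $k$. Hence $\mathrm{CL}_k=k$, and $\rho(k)\ge k/(1+\xi)$. Let $\xi\to0$. $\square$
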